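# Coordinate Descent with Coupled Constraints: Rates That Do Not Depend on the Polytope

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a model has a very large number $n$ of parameters, it is attractive to change only $k$ of them per iteration. For product constraint sets this strategy is well understood [Nes12]. With coupled constraints, the boundary can block every useful move of $k$ coordinates or make all such moves very short.

Sinha [Sin15] proves that a $k$-coordinate method converges on a compact convex set $X$ under two geometric hypotheses. The first is a *path assumption*: from any point, any linear objective can be minimized by feasible, decreasing moves of $k$ coordinates. The second is a continuity assumption, which he verifies for polytopes. He leaves open intersections of convex sets and convergence rates, which he expects to depend on $X$. A related convergence theorem for polytopes appears in [BEWB05].

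The rates we know of for feasible methods concern linear equations combined with separable constraints [TY09, NP14, RHD+15, RMS+23], or convergence to coordinate-wise stationary points [YYS24]. Other methods give up feasibility [GXZ16, ZZ18] or sparse steps [MW23].

We add a barrier term to Sinha's update. Each iteration is still feasible, reads $k$ partial derivatives and changes $k$ coordinates. For both random and cyclic sampling, we prove the following.

- **Polytopes (main result).** For every $k$ and every polytope satisfying the path assumption, accuracy $\epsilon$ takes $O(\log(1/\epsilon)+LD^2/\epsilon)$ iterations. Here $L$ is the Lipschitz constant of the gradient and $D$ is the diameter. With a suitable barrier and a well-centered start, the constant depends only on $n$ and $k$. No such bound holds for the original update, even in $\mathbb R^4$.
- **Arbitrary compact convex sets.** Both geometric hypotheses can be dropped, at a cost of $O(1/\epsilon^2)$ iterations. We require only that sparse vectors span the directions of $X$, which is necessary. If $X$ has an interior point, $k=1$ suffices.
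- **Intersections.** If a polytope satisfying the path assumption for $q$ coordinates is cut by $m$ smooth, strictly feasible convex constraints, then $k=q(m+1)$ gives $O(1/\epsilon)$ iterations.

The main new ingredient is Proposition 3.3: at every interior point of every polytope, the edge directions are well conditioned in the local norm of a barrier. Its proof adapts the interpolation behind the Sudakov–Fernique inequality [Fer75]; see [Vit00] for noncentered comparisons and [Gor87] for non-Gaussian ones. The path-following scheme is standard [NN94]. Block steps on self-concordant functions were studied in [Lu17]. That single-coordinate moves can explore any convex body is known from sampling [LV21].

## 2 Problem Statement and Proposed Approach

Let $X\subset\mathbb R^n$ be compact and convex, with diameter at most $D$. Put $\mathcal L=\operatorname{span}(X-X)$ and $d=\dim\mathcal L\ge1$. For a convex function $f$ with $L$-Lipschitz gradient, $L\ge0$, we seek
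$$f^\star=\min_{y\in X}f(y).\tag{1}$$
Fix $\Omega>0$ with $\Omega\ge\max_Xf-f^\star$ and $\Omega\ge LD^2$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. From here on, $O(\cdot)$ hides only absolute constants.

### 2.1 Approach

A *block* $s$ is a set of $k$ coordinates, and $X_s(y)$ is the set of points of $X$ that agree with $y$ outside $s$. Let $\phi$ be a $\nu$-self-concordant barrier on $\operatorname{relint}X$, with $\nu\ge1$. Starting from $y^0\in\operatorname{relint}X$, we iterate
$$y^{i+1}=\operatorname*{argmin}_{z\in X_{s^i}(y^i)}\ \nabla f(y^i)^T(z-y^i)+\frac L2\|z-y^i\|^2+\mu\phi(z).\tag{2}$$
Deleting the last term gives the update of [Sin15].

Every $X$ has a barrier with $\nu=d$ [NN94, LY21]. For a polytope one may instead use the logarithmic barrier, for which $\nu$ is the number of inequalities. In that case (2) uses the same constraint data as the original update.

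For $y\in\operatorname{relint}X$ and $h\in\mathcal L$, let $\|h\|_y=(h^T\nabla^2\phi(y)h)^{1/2}$. Write $r=\|h\|_y$ and $\omega(r)=r-\log(1+r)$. We use three standard facts [Nes04, Sections 4.1–4.2].

- **(B1)** If $r\le1$, then $y+h\in X$. If $r\le1/2$, then $\|\cdot\|_y$ and $\|\cdot\|_{y+h}$ agree within a factor of 2, and for all $h'\in\mathcal L$,
$$\phi(y+h)\le\phi(y)+\nabla\phi(y)^Th+r^2,\qquad |(\nabla\phi(y+h)-\nabla\phi(y))^Th'|\le2r\|h'\|_y.$$
- **(B2)** If $y+h\in\operatorname{relint}X$, then
$$\phi(y+h)\ge\phi(y)+\nabla\phi(y)^Th+\omega(r),\qquad(\nabla\phi(y+h)-\nabla\phi(y))^Th\ge\frac{r^2}{1+r}.$$
- **(B3)** For $z\in X$ and $0\le t<1$,
$$\nabla\phi(y)^T(z-y)\le\nu,\qquad\phi(y+t(z-y))\le\phi(y)-\nu\log(1-t).$$

These imply
$$\|z-y\|_y+\nabla\phi(y)^T(z-y)\le4\nu\qquad\text{for all }z\in X.\tag{3}$$
Indeed, at $x=(y+z)/2$, (B3) gives $\nabla\phi(x)^T(z-y)\le2\nu$, and (B2) gives $(\nabla\phi(x)-\nabla\phi(y))^T(z-y)\ge\|z-y\|_y-2$.

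Let $M_X(y)=\{h:y\pm h\in X\}$. By (B1), and by (3) applied to $z=y\pm h$,
$$\{h:\|h\|_y\le1\}\subset M_X(y)\subset\{h:\|h\|_y\le4\nu\}.\tag{4}$$

Given $0<\epsilon\le\Omega$, we run (2) in stages $j=0,\dots,J$, where
$$\mu=\mu_j=2^{-j}\Omega/\nu,\qquad J=\lceil\log_2(4\Omega/\epsilon)\rceil.$$
The starting point enters only through a bound $E\ge\phi(y^0)-\min\phi$. If $y^0+\delta(y^0-z)\in X$ for all $z\in X$, then (B3) allows $E=\nu\log(1+1/\delta)$.

### 2.2 Proof of Convergence

Define
$$G_\mu=f/\mu+\phi,\qquad\Gamma_\mu(y)=G_\mu(y)-\min G_\mu,\qquad\|h\|_{y,\mu}^2=\|h\|_y^2+\frac L\mu\|h\|^2.$$

**Assumption 2.1** For each $0<\mu\le\Omega/\nu$ there is $K(\mu)\ge1$ with the following property. Whenever $\Gamma_\mu(y)>\nu$, some nonzero $k$-sparse $h\in\mathcal L$ satisfies
$$\|h\|_{y,\mu}^2\le K(\mu)\,(\nabla G_\mu(y)^Th)^2.$$

**Assumption 2.2** For some integer $W$, the sampling is either *random* (given the past, each block has probability at least $1/W$) or *cyclic* (any $W$ consecutive iterations use every block).

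Uniform sampling and a plain cycle both have $W=\binom nk$. Section 3 verifies Assumption 2.1 with explicit values of $K$.

**Proposition 2.3** Under these assumptions, fix $\mu$ and write $K=K(\mu)$. The update (2) never increases $G_\mu$. From a point $y$ with $\Gamma_\mu(y)>\nu$, some block decreases $G_\mu$ by at least $1/(4K)$, and $W$ cyclic iterations decrease it by at least $1/(600WK)$.

**Proof** Up to scaling and a constant, (2) minimizes an upper bound on $G_\mu$ that is exact at $y^i$. This gives monotonicity.

Scale the vector in Assumption 2.1 so that $\|h\|_{y,\mu}=1$ and $\nabla G_\mu(y)^Th\le-K^{-1/2}$, and let $t=K^{-1/2}/2$. By (B1), the upper bound at $y+th$ is at most
$$G_\mu(y)-tK^{-1/2}+t^2=G_\mu(y)-\frac1{4K}.$$
So any block containing the support of $h$ gives the stated decrease.

For the cyclic claim, let $\delta_i=y^{i+1}-y^i$. Since $y^{i+1}\in\operatorname{relint}X$,
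$$\Big(\tfrac1\mu\nabla f(y^i)+\tfrac L\mu\delta_i+\nabla\phi(y^{i+1})\Big)^Th'=0\quad\text{for all }h'\in\mathcal L\text{ supported on }s^i.\tag{5}$$
By (5) and (B2), iteration $i$ decreases $G_\mu$ by at least $\frac L{2\mu}\|\delta_i\|^2+\omega(\|\delta_i\|_{y^{i+1}})$.

Suppose the $W$ decreases total less than $1/(600WK)$. Then each $\|\delta_i\|_{y^{i+1}}$ is below $1/2$. Since $\omega(r)\ge r^2/4$ on $[0,1]$, Cauchy–Schwarz gives $\sum_i\|\delta_i\|_{y^{i+1},\mu}\le2/\sqrt{600K}$. As long as $\|y^i-y\|_y\le1/2$, two uses of (B1) give $\|\delta_i\|_{y,\mu}\le4\|\delta_i\|_{y^{i+1},\mu}$. By induction this holds for all $W$ iterations, and
$$\ell:=\sum_i\|\delta_i\|_{y,\mu}\le\frac8{\sqrt{600K}}<\frac12.$$
At an iteration whose block contains the support of $h$, (5) and (B1) yield
$$|\nabla G_\mu(y)^Th|\le\tfrac L\mu\big(\|y^i-y\|+\|\delta_i\|\big)\|h\|+2\|y^{i+1}-y\|_y\|h\|_y\le3\ell<K^{-1/2}.$$
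This contradicts the choice of $h$. ∎

**Proposition 2.4** Let Assumptions 2.1 and 2.2 hold. Put $A_0=E$ and $A_j=4\nu$ for $j\ge1$, and define
$$Q_j=A_jK(\mu_j),\qquad Q=\sum_{j=0}^JQ_j.$$

1. With cyclic sampling and $W\lceil600WQ_j\rceil$ iterations in stage $j$, the last iterate satisfies $f-f^\star\le\epsilon$. The total number of iterations is $O(W^2Q)$.
2. Let $0<\eta<1$. With random sampling and $W\big\lceil2\lceil4Q_j\rceil+8\log\frac{J+1}\eta\big\rceil$ iterations in stage $j$, the same holds with probability at least $1-\eta$. The total is $O\big(W(Q+J\log(J/\eta))\big)$.

**Proof** Suppose $\Gamma_\mu(y)\le\nu$, and let $z$ be the midpoint of $y$ and a solution of (1). By convexity and (B3),
$$-\nu\le G_\mu(z)-G_\mu(y)\le-\frac{f(y)-f^\star}{2\mu}+\nu\log2.$$
Hence $f(y)-f^\star\le4\nu\mu$. Since $G_{\mu/2}=G_\mu+f/\mu$, it follows that $\Gamma_{\mu/2}(y)\le5\nu$. Initially, $\Gamma_{\mu_0}(y^0)\le\nu+E$.

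As $4\nu\mu_J\le\epsilon$, it suffices that stage $j$ reduce $\Gamma_{\mu_j}$ from at most $\nu+A_j$ to at most $\nu$. In the cyclic case this follows from Proposition 2.3.

In the random case, call an iteration good if it starts with $\Gamma_{\mu_j}\le\nu$ or decreases $G_{\mu_j}$ by at least $1/(4K(\mu_j))$. Then $\lceil4Q_j\rceil$ good iterations suffice, and each iteration is good with conditional probability at least $1/W$. By the Chernoff bound, a stage has too few good iterations with probability at most $\eta/(J+1)$. A union bound finishes the proof. ∎

## 3 Convergence Conditions for Specific Compact Convex Sets

It remains to bound $K(\mu)$, and hence $Q$. Suppose $\Gamma_\mu(y)>\nu$, and let $x$ minimize $G_\mu$. Convexity of $f$, (B2) and the inequality $\omega(r)\ge r/2-1$ give
$$\nabla G_\mu(y)^T(y-x)\ge\Gamma_\mu(y)+\omega(\|x-y\|_y)\ge\tfrac12\|x-y\|_y.$$
So there is a vector $h_0\in\mathcal L$, in general dense, with
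$$\|h_0\|_y=1,\qquad\nabla G_\mu(y)^Th_0\ge\tfrac12.\tag{6}$$
We must replace it by a sparse vector.

### 3.1 Assumption 2.1 for Polytopes

We identify an edge with the difference of its endpoints.

**Proposition 3.1** A polytope $X$ satisfies the path assumption if and only if all its edges are $k$-sparse.

**Proof** Suppose the edges are $k$-sparse. Write the starting point as a convex combination of vertices, and move these vertices one at a time along decreasing edge paths to optimal vertices. The resulting moves are feasible, decreasing and $k$-sparse.

Conversely, let $x$ be the midpoint of an edge $e$ that is not $k$-sparse. Choose $u$ so that $u^Tz$ is minimized over $X$ exactly on that edge. The feasible $k$-sparse unit directions $h$ at $x$ form a compact set on which $u^Th>0$. For small $t>0$ they all increase the objective $(u+te)^Tz$, although $x$ does not minimize it. ∎

The next comparison inequality needs its hypothesis only on edges, rather than on all pairs of vertices.

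**Proposition 3.2** Let $P\subset\mathbb R^d$ be a full-dimensional polytope, and let $\psi(w)=\max_{z\in P}w^Tz$. Suppose $|v^Te|\le\|e\|$ for every edge $e$. If $(Z,Y)$ is uniform on the unit ball of $\mathbb R^d\times\mathbb R$, then for every $u$,
$$\mathbb E\,\psi(u+Yv)\le\mathbb E\,\psi(u+Z).$$

**Proof** The function $\psi$ is piecewise linear. Its gradient jumps by $e$ across the normal cone of the edge $e$, and that cone lies in $e^\perp$. Its distributional Hessian is therefore
$$\nabla^2\psi=\sum_e\frac{ee^T}{\|e\|}\,\lambda_e,$$
where $\lambda_e$ is $(d-1)$-dimensional Lebesgue measure on the normal cone of $e$.

Let $\tilde\psi$ be the convolution of $\psi$ with a smooth, compactly supported probability density. Since $(v^Te)^2\le\|e\|^2$, we have $v^T\nabla^2\tilde\psi\,v\le\operatorname{tr}\nabla^2\tilde\psi$ everywhere.

Put $\xi=(Z,Y)$ and $\beta=(1-\|\xi\|^2)/2\ge0$. As $\beta$ vanishes on the unit sphere, integration by parts gives $\mathbb E[\xi_iF(\xi)]=\mathbb E[\beta\,\partial_iF(\xi)]$ for smooth $F$. For $w_t=u+Z\cos t+Yv\sin t$ and $0\le t\le\pi/2$, we obtain
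$$\frac{d}{dt}\mathbb E\,\tilde\psi(w_t)=\sin t\cos t\;\mathbb E\Big[\beta\big(v^T\nabla^2\tilde\psi(w_t)v-\operatorname{tr}\nabla^2\tilde\psi(w_t)\big)\Big]\le0.$$
This proves the claim for $\tilde\psi$. As the support of the density shrinks to the origin, $\tilde\psi\to\psi$ uniformly. ∎

The bounded support of $Z$ is what lets us apply this arbitrarily close to the boundary, because (3) controls the support function only on a ball.

**Proposition 3.3** Let $X$ be any polytope, let $y\in\operatorname{relint}X$, and put $\kappa=16\nu\sqrt d$. Then
$$\{h:\|h\|_y\le1\}\subset\kappa\operatorname{conv}\{\pm e/\|e\|_y:\ e\text{ an edge of }X\}.$$

**Proof** Choose linear coordinates on $\mathcal L$ in which $\|\cdot\|_y$ is Euclidean. By polarity, it suffices to show that $\|v\|\le\kappa$ whenever $|v^Te|\le\|e\|$ for all edges.

Apply Proposition 3.2 in these coordinates with $P=X-y$ and $u=\nabla\phi(y)$. Since $\|Z\|\le1$, (3) gives $\psi(u+Z)\le4\nu$. By (B1), $P$ contains the unit ball, so $\psi(w)\ge\|w\|$. Using the symmetry of $Y$,
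$$\|v\|\,\mathbb E|Y|\le\mathbb E\|u+Yv\|\le\mathbb E\,\psi(u+Yv)\le4\nu.$$
Finally, $\mathbb EY^2=\frac1{d+3}$ and $\mathbb EY^4=\frac3{(d+3)(d+5)}$. By Hölder's inequality,
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac1{\sqrt{3(d+3)}}\ge\frac1{4\sqrt d}.\qquad∎$$

**Proposition 3.4 (main result)** Let $X$ be a polytope satisfying the path assumption for $k$ coordinates. Then Assumption 2.1 holds with $K(\mu)=4\kappa^2(1+LD^2/\mu)$, and Proposition 2.4 applies with
$$Q=O\!\left(d\nu^3\Big(E+\log\frac{4\Omega}\epsilon+\frac{\nu LD^2}\epsilon\Big)\right).$$

**Proof** By (6) and Proposition 3.3, some $h$ parallel to an edge has $\|h\|_y=1$ and $\nabla G_\mu(y)^Th\ge1/(2\kappa)$. It is $k$-sparse by Proposition 3.1, and $\|h\|\le D$ by (B1). This gives $K(\mu)$. The bound on $Q$ follows from $LD^2/\mu_0\le\nu$ and $\sum_j1/\mu_j\le16\nu/\epsilon$. ∎

With $\nu=d$, this bound involves neither the angles of $X$ nor its number of facets. With the logarithmic barrier, it is polynomial in the number of inequalities and involves no condition number. For linear programs, $L=0$ and the convergence is linear.

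### 3.2 Assumption 2.1 for Arbitrary Compact Convex Sets

Let $\chi\ge1$ be the least number such that
$$X-X\subset\chi\operatorname{conv}\{h\in X-X:\ h\text{ is }k\text{-sparse}\}.$$
It is finite exactly when the $k$-sparse vectors of $\mathcal L$ span $\mathcal L$. If they do not, any feasible $k$-coordinate method stays in a proper affine subspace of $\operatorname{aff}X$, and so fails on some linear objective. If $X$ contains a ball of radius $r$ in $\mathbb R^n$, then $\chi\le\sqrt nD/(2r)$ already for $k=1$.

Below we write $\alpha=\Omega/(\nu\mu)\ge1$, which equals $2^j$ in stage $j$, and $\rho(y)=\max_{z\in X}\|z-y\|_y$.

**Proposition 3.5** If $\chi<\infty$, then Assumption 2.1 holds with $K(\mu)=145\chi^2\alpha^2$, and
$$Q=O\big(\chi^2(E+\nu\,\Omega^2/\epsilon^2)\big).$$

**Proof** Let $\Gamma_\mu(y)>\nu$, and put $\gamma=\max_{z\in X}\nabla G_\mu(y)^T(y-z)$. Convexity gives $\gamma\ge\Gamma_\mu(y)>\nu$. Apply (3) at a point $z$ attaining $\rho(y)$, and use $\nabla f(y)^T(z-y)\le\Omega$. This gives
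$$\rho(y)\le\gamma+\Omega/\mu+4\nu\le\gamma+5\nu\alpha.\tag{7}$$
By the definition of $\chi$, some $k$-sparse $h\in X-X$ has $\nabla G_\mu(y)^Th\ge\gamma/\chi$. Also $\|h\|_y\le2\rho(y)$ and $L\|h\|^2/\mu\le\nu\alpha$. Thus
$$\frac{\|h\|_{y,\mu}^2}{(\nabla G_\mu(y)^Th)^2}\le\chi^2\Big(\frac{4\rho(y)^2}{\gamma^2}+\alpha\Big).\tag{8}$$
By (7), $\rho(y)/\gamma\le6\alpha$, which gives $K(\mu)$. Summing over the stages, with $2^J\le8\Omega/\epsilon$, gives $Q$. ∎

### 3.3 Assumption 2.1 for Intersections

Proposition 3.5 already covers every intersection with finite $\chi$. Smooth constraints permit a better rate. Let
$$X=\{z\in P:\ c_l(z)\le0,\ l=1,\dots,m\},$$
where $P$ is a polytope with $q$-sparse edges and diameter at most $D$. Let each $c_l$ be convex with $H$-Lipschitz gradient, and let some $x^\circ\in P$ satisfy $c_l(x^\circ)\le-\sigma<0$ for all $l$. Then $X$ and $P$ have the same affine hull. Put $\Lambda=1+HD^2/\sigma$ and $\kappa_0=64d^{5/2}$.

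**Proposition 3.6** If $k\ge q(m+1)$, then Assumption 2.1 holds with $K(\mu)=6000\kappa_0^2\nu^3\Lambda\alpha$, and
$$Q=O\big(d^5\nu^3\Lambda\,(E+\nu\,\Omega/\epsilon)\big).$$

**Proof** Fix $y\in\operatorname{relint}X$ and let $\theta=(\Lambda(1+\rho(y)))^{-1/2}$. We first show that for every $v$ and every $h_0\in M_X(y)$, there is a $k$-sparse $h\in M_X(y)$ with
$$v^Th\ge\theta\,v^Th_0/\kappa_0,\qquad\|h\|\le\theta D.\tag{9}$$

Apply Proposition 3.3 and (4) to $P$, using a barrier with parameter $d$. They express $h_0/\kappa_0$ as a convex combination of finitely many $q$-sparse vectors in $M_P(y)$. Among convex combinations $h_1$ of these vectors, maximize $v^Th_1$ subject to
$$\nabla c_l(y)^Th_1=\nabla c_l(y)^Th_0/\kappa_0,\qquad l=1,\dots,m.$$
This linear program in the weights has $m+1$ equations, so some optimal $h_1$ uses at most $m+1$ vectors. Then $h=\theta h_1$ is $k$-sparse, lies in $M_P(y)$ and satisfies (9).

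We check that $h\in M_X(y)$. Since $y\pm h_0\in X$, convexity gives $|\nabla c_l(y)^Th_0|\le-c_l(y)$. Since $y-(x^\circ-y)/\rho(y)\in X$ by (B1), convexity also gives
$$-c_l(y)\ge\frac\sigma{1+\rho(y)}\ge H\theta^2D^2.$$
Therefore $c_l(y\pm h)\le c_l(y)/2+H\theta^2D^2/2\le0$, as required.

Next we bound $\chi$ by taking $y$ to be the minimizer of $\phi$. There (3) gives $\rho(y)\le4\nu$, so $X-X\subset8\nu M_X(y)$. Since $v$ is arbitrary in (9), and $M_X(y)\subset X-X$, we get
$$\chi^2\le(8\nu\kappa_0/\theta)^2\le320\kappa_0^2\nu^3\Lambda.$$

Now let $y$ be any point with $\Gamma_\mu(y)>\nu$. If $\rho(y)>10\nu\alpha$, then (7) gives $\rho(y)<2\gamma$, and the ratio in (8) is at most $17\chi^2\alpha\le K(\mu)$.

Otherwise $\theta^{-2}\le11\Lambda\nu\alpha$. Apply (9) with $v=\nabla G_\mu(y)$ and the vector $h_0$ from (6). By (4),
$$\frac{\|h\|_{y,\mu}^2}{(\nabla G_\mu(y)^Th)^2}\le4\kappa_0^2\Big(\frac{16\nu^2}{\theta^2}+\frac{LD^2}\mu\Big)\le K(\mu).$$
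Summing over the stages gives $Q$. ∎

## 4 An Example

We show that Proposition 3.4 fails if the barrier term is deleted. Let $n=4$ and $k=3$, write points as $(u,t)\in\mathbb R^3\times\mathbb R$, and fix
$$f(u,t)=2\cdot\mathbf 1^Tu-t,\qquad y^0=(\tfrac12,\tfrac12,\tfrac12,-50).$$

**Proposition 4.1** For every $T$ there is a polytope $X$ that satisfies the path assumption and
$$[0,1]^3\times[-100,0]\subset X\subset[0,1]^3\times[-100,100],$$
with the following property. Run (2) without the barrier term, with $0\le L\le1/100$. If the first block is $\{u_1,u_2,u_3\}$, then $f(y^T)-f^\star\ge1/2$, whatever the later blocks are.

Uniform sampling picks this first block with probability $1/4$. In contrast, for $\nu=4$ the quantities $E$, $D$ and $\Omega$ are bounded by absolute constants on these polytopes. So with $L=0$ and a plain cycle, (2) needs $O(\log(4\Omega/\epsilon))$ iterations on all of them.

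**Proof** *Construction.* For $x\in[0,1]^3$, let
$$g(x)=51+3\max_ix_i+2\sum_i\max\Big(1-x_i,\max_{j\ne i}x_j\Big)+8\sum_{i<j}\max(x_i+x_j,1)-28\sum_ix_i.$$
This function is convex and symmetric. Its partial derivatives lie in $[-30,-5]$, and $24\le g\le g(0)=81$. Substitution gives
$$g(x_1,x_2,1)=2\max(x_1,x_2)+8\max(x_1+x_2,1)-20(x_1+x_2)+46=\tfrac23g(x_1,x_2,0).$$

For an integer $R\ge2$, define $p$ on $B=[1,4^R]^3$ by
$$p(w)=(2/3)^{a_1+a_2+a_3}g(x),\qquad w_i=4^{a_i}(1+3x_i),\quad a_i\in\{0,\dots,R-1\}.$$
The identity above makes $p$ well defined and continuous. It is convex on each grid box. At an interior wall $w_i=4^{a_i}$, put $c=(2/3)^{a_1+a_2+a_3}/(3\cdot4^{a_i})$. The slope in $w_i$ is at most $-5\cdot\frac32\cdot4c=-30c$ below the wall and at least $-30c$ above it. Hence $p$ is convex on $B$. It is locally affine outside finitely many planes, all with 2-sparse normals.

Set
$$\Psi(u)=\min_{w\in B}\big(p(w)+w^Tu\big),\qquad X=\{(u,t):u\in[0,1]^3,\ -100\le t\le\Psi(u)\}.$$
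This is a polytope. The stated inclusions hold because $0<\Psi\le84$ on the unit cube.

*Edges.* Suppose an edge $e=(e_u,e_t)$ has four nonzero entries. At its midpoint, $u$ lies in the open cube and $t=\Psi(u)$. The normal cone there is generated by the vectors $(-w,1)$, where $w$ ranges over the set $F$ of minimizers defining $\Psi(u)$. So $F$ is two-dimensional, and $e_u$ is normal to it.

Every point of $F$ lies on one of the planes above or on a facet of $B$, since otherwise $F$ would contain a neighborhood of that point. Being convex, $F$ lies in a single such plane or facet. Thus $e_u$ is 2-sparse, a contradiction. By Proposition 3.1, $X$ satisfies the path assumption.

*Optimal value.* If $w\in B$ and $\mathbf 1^Tw<7$, then $p(w)\ge p(16,16,16)=81(2/3)^6>7$. Hence $\Psi(\mathbf 1)\ge7$ and $f^\star\le-1$.

*Iterates.* The first step sends $u$ to $0$, and repeating that block changes nothing. At the first block containing $t$, comparison with the feasible point $(0,0)$ shows that the new point satisfies $2\cdot\mathbf 1^Tu\le(1-50L)t$. So $f\le0$ at this point and, by descent, at all later ones.

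Consider any feasible point with $f\le0$, that is, with $\mathbf 1^Tu\le t/2$. In the definition of $\Psi$, take $w_i=4^a$ and the other entries equal to 1. This gives
$$t\le162(2/3)^a+2\cdot4^au_i\qquad(i=1,2,3;\ a=0,\dots,R).$$
Each step after the first leaves unchanged either $t$ or some $u_i\le\max(t,0)/2$. So for all $a=0,\dots,R$, consecutive values of $t$ satisfy
$$t^+\le162(2/3)^a+4^a\max(t,0).$$

Let $\tau_T=1/2$. Working backward, choose an integer $a\ge0$ with $162(2/3)^a\le\tau_i/2$, and put $\tau_{i-1}=\tau_i/(2\cdot4^a)$. Take $R$ at least as large as all these choices. By induction, the $t$-coordinate of $y^i$ is at most $\tau_i$. Hence $f(y^T)\ge-1/2\ge f^\star+1/2$. ∎

## 5 Conclusion

With a barrier term, $k$-coordinate descent converges at an explicit rate on every compact convex set whose directions are spanned by $k$-sparse vectors. On polytopes satisfying the path assumption, the rate is independent of the shape of the polytope for every $k$, which is false for the original update.

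Our bounds count iterations from a relative interior point, and barriers with $\nu=d$ can be expensive to evaluate. The powers of $d$ and $\nu$ are not optimized, and on the simplex the specialized bounds of [NP14] depend more mildly on the dimension. Finding the best constant in Proposition 3.3 remains open.
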